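# On the Indivisibility of Causal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on causal abstraction asks how much of a latent causal model survives when the data cannot separate its variables. We ask the opposite question: can a vector-valued causal variable always be split or remixed without changing the data? We consider $C^k$ densities and $C^{k+1}$ maps, for any integer $k\ge0$. In this class every scalar variable can be made Gaussian. We prove that a Baire-generic law in dimension at least two is instead *prime*: any transformation that produces independent components leaves it inside a single component. For a generic latent causal model with at most one scalar node and every node targeted, we deduce that the models with the same counterfactual pairs are exactly its abstractions along acyclic partitions that respect the targets. The true model is thus the unique finest explanation of the data. One intervention suffices, whatever the graph and the dimensions. The regularity assumption is sharp: no density whose $k$-th derivatives are Hölder continuous is prime.

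## 1 INTRODUCTION

Causal representation learning seeks latent variables, and a causal graph on them, from observations that mix those variables nonlinearly. Unsupervised identification is impossible in general (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). One remedy is to observe a system before and after an unknown intervention, with the untouched noise held fixed (von Kügelgen et al., 2021).

Brehmer et al. (2022) identify $n$ scalar variables from such pairs when each variable is targeted separately. Cao et al. (2026) reduce this to $\lceil\log_2(n+1)\rceil$ labelled multi-node interventions, again for scalars, and show that this number is optimal in the worst case. Lee et al. (2026) obtain a logarithmic bound from unpaired data in linear models.

Li, Kaba and Ravanbakhsh (2025) allow vector-valued nodes and arbitrary targets. They order causal models by abstraction and look for a lower bound on all models that fit the data. Their Appendix B isolates the difficulty with vectors: a law may have a continuous family of symmetries, such as the rotations of a Gaussian. They give a condition that excludes such families and verify it on the real line, so their Theorem 3.2 covers only scalar nodes.

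We ask whether the models that fit the data have a *greatest* element in the abstraction order. At first sight they should not, since a smooth law can always be remixed or split into independent scalars. Known ways around this restrict the mixing function, or make the density more singular than a Jacobian can be. Examples are piecewise affine mixing (Kivva et al., 2022), discontinuous densities under smooth mixing (Barin-Pacela et al., 2024), and kinked densities under analytic mixing (Manring and Huang, 2026).

We make no such assumption. Our densities have exactly the regularity of our Jacobians, so the class of densities is closed under all admissible changes of variables. The rigidity we find has a different origin, and it is absent in dimension one. Burago and Kleiner (1998) and McMullen (1998) showed that some continuous densities on the plane are not Jacobians of bi-Lipschitz maps. Dymond, Kaluža and Kopecká (2018) showed that this is typical. We extend the obstruction in two ways: from one prescribed target density to an unknown product density in the presence of arbitrary auxiliary variables, and from continuous densities to every $C^k$. The result is a unique factorization theorem, a nonlinear analogue of those for linear independent components and subspaces (Comon, 1994; Theis, 2006). To our knowledge, neither this theorem nor its causal consequence was known.

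Section 2 sets up the model. Section 3 states the results and outlines the proofs, and Section 4 discusses their scope. Complete proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 DATA GENERATING PROCESS

Fix an integer $k\ge0$. Throughout, a *density* is positive and $C^k$, and a *diffeomorphism* is of class $C^{k+1}$. The case $k=0$ means continuous densities and continuously differentiable maps.

A model $\theta$ has a finite directed acyclic graph $\mathcal G$ with vertex set $V$, and variables
$$\mathbf z_i=f_i(\mathbf z_{Pa(i)},\boldsymbol\varepsilon_i)\in\mathbb R^{d_i},\qquad d_i\ge1.$$
The noises $\boldsymbol\varepsilon_i\in\mathbb R^{d_i}$ are independent, with densities $p_i$. As in Brehmer et al. (2022), mechanisms are invertible in the noise: $(z_{Pa(i)},\varepsilon_i)\mapsto(z_{Pa(i)},z_i)$ is a diffeomorphism. Each $f_i$ depends on each of its parents. The observation is $\mathbf x=g(\mathbf z)$, where $g$ is a diffeomorphism of $\mathbb R^D$ and $D=\sum_i d_i$.

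An unobserved target $\boldsymbol\iota\subseteq V$ is drawn independently of the noise. Its support is $\mathcal I$. Given $\boldsymbol\iota=S$, the variables $\tilde{\mathbf z}_i$, $i\in S$, are drawn from densities $p_i^S$, independently of each other and of the noise. The remaining variables are $\tilde{\mathbf z}_j=f_j(\tilde{\mathbf z}_{Pa(j)},\boldsymbol\varepsilon_j)$, and $\tilde{\mathbf x}=g(\tilde{\mathbf z})$.

Two models are *equivalent* if they give $(\mathbf x,\tilde{\mathbf x})$ the same law. They may have different numbers of nodes, of different dimensions. Faithfulness is not assumed.

### 2.2 IDENTIFIABILITY UP TO MERGING

We regard $z_i$ and $\varepsilon_i$ as functions of the observation. For two such functions, $u\cong u'$ means that $u'=h\circ u$ for a diffeomorphism $h$. Note that, for $l\ne i$,
$$l\to i\text{ is an edge}\iff \varepsilon_i,\text{ written as a function of }z,\text{ depends on }z_l.\tag{1}$$
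The quotient $\mathcal G/\mathcal P$ by a partition $\mathcal P$ has an edge from one block to another when $\mathcal G$ has an edge from a member of the first to a member of the second.

**Definition 2.1 (Merging).** A model $\theta'$ is a *merging* of $\theta$ if there is a surjection $\phi:V\to V'$, with blocks $B_j=\phi^{-1}(j)$, such that
$$z'_j\cong z_{B_j},\qquad \varepsilon'_j\cong\varepsilon_{B_j},\qquad \mathcal G'=\mathcal G/\{B_j\},\qquad \boldsymbol\iota\overset d=\phi^{-1}(\boldsymbol\iota').$$
If $\phi$ is a bijection, the models are *isomorphic*.

This is a pointwise version of the abstraction order of Li et al. (2025), who ask only for equalities in distribution. Call a partition *admissible* if every target is a union of its blocks and the quotient graph is acyclic.

**Lemma 2.2.** Every admissible partition gives an equivalent merging.

*Proof.* Concatenate the variables and the noises in each block. Solving the equations of a block in topological order gives a mechanism that is invertible in its noise. By (1), the resulting graph is the quotient. Each intervention replaces whole blocks, so the pair $(\mathbf x,\tilde{\mathbf x})$ is unchanged. ∎

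The question is whether there are any other equivalent models.

## 3 IDENTIFIABILITY RESULTS

### 3.1 PRELIMINARIES

**Prime laws.** Let $\mathbf s\in\mathbb R^d$ have density $p$. We call $p$ *prime* if the following holds. Let $\mathbf y\in\mathbb R^m$, $m\ge0$, be independent of $\mathbf s$, with any density. Let $F=(F_1,F_2)$ be any diffeomorphism of $\mathbb R^{d+m}$ whose two blocks $F_1(\mathbf s,\mathbf y)$ and $F_2(\mathbf s,\mathbf y)$ are independent. Then $s$ is a function of $F_1$ alone or of $F_2$ alone.

**Generic laws.** Let $C_b^k(\mathbb R^d)$ be the Banach space of $C^k$ functions whose derivatives of order at most $k$ are bounded. Given a density $p_0$, the *tilt* by $a\in C_b^k$ is the density proportional to $p_0e^a$. A property is *generic* if it holds for all $a$ outside a countable union of nowhere dense sets. By Baire's theorem, such $a$ are dense.

**Prime models.** A model is *prime* if it has at most one scalar node, and all densities $p_i$ and $p_i^S$ at its other nodes are prime. These densities need not be distinct.

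### 3.2 MAIN RESULTS

#### 3.2.1 PRIME LAWS

**Theorem 3.1.** Let $k\ge0$ be an integer.

1. If $d\ge2$, a generic tilt of any density on $\mathbb R^d$ is prime.
2. A density is not prime if $d=1$, or if it is $C^{k,\alpha}$ on some ball for some $0<\alpha<1$. In the second case, a map $F$ of class $C^{k+1,\alpha}$ witnesses the failure.

Hence any model with at most one scalar node becomes prime after a generic tilt of its finitely many densities. The tilt can be arbitrarily small, and it changes neither the mechanisms nor the mixing function.

**Example 3.1.** Li et al. (2025, Appendix B) ask when the statistical independence of $f(\mathbf s,\mathbf y)$ and $\mathbf y$ forces $f$ not to depend on $y$. Suppose $F=(f,y)$ is a diffeomorphism and $\mathbf s$ is prime and independent of $\mathbf y$. Then $s=h(f(s,y))$ for some $h$, so $f(\cdot,y)=h^{-1}$ for every $y$. The implication therefore holds generically in every dimension $d\geq 2$.

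#### 3.2.2 UNIQUE FACTORIZATION

**Theorem 3.2.** Let $\mathbf s_1,\dots,\mathbf s_n$ be independent vectors with densities. Suppose all are prime, except for at most one, which is scalar. Let $F$ be a diffeomorphism such that the blocks $\mathbf u_1,\dots,\mathbf u_r$ of $F(\mathbf s)$ are independent. Then there is a surjection $\phi$ with $u_j\cong s_{\phi^{-1}(j)}$ for every $j$.

If two of the $\mathbf s_i$ are scalar, this conclusion fails for some $F$, whatever the densities.

Scalars thus play the role that Gaussians play in linear independent component analysis.

#### 3.2.3 THE FINEST CAUSAL MODEL

**Theorem 3.3.** Let $\theta^\star$ be a prime model with any graph and any family of targets. Let $\theta'$ be any equivalent model. There is a surjection $\phi:V\to V'$, with blocks $B_j$, such that:

1. $\varepsilon'_j\cong\varepsilon_{B_j}$ for every $j$;
2. $\boldsymbol\iota\overset d=\phi^{-1}(\boldsymbol\iota')$, so every target of $\theta^\star$ is a union of blocks;
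3. $z'_j\cong z_{B_j}$ for every node $j$ that belongs to a target of $\theta'$.

If every node of $\theta^\star$ belongs to some target, the equivalent models are, up to isomorphism, exactly the mergings along admissible partitions. In that case $\theta^\star$ is the unique equivalent model with the largest number of nodes.

**Example 3.2.** Let $\mathcal I=\{V\}$. Then $\tilde{\mathbf x}$ is independent of $\mathbf x$, and the non-descendant partition of Li et al. has one block. Nevertheless, the data determine the number of nodes of a prime model, their dimensions, the variables, the mechanisms and the graph.

**Example 3.3.** Li et al. use five nodes and $\mathcal I=\{\{3\},\{3,4\},\{4,5\}\}$. Their results group nodes 3 and 4, and recover $z_3$ only when it is scalar. Each of the nodes 3, 4 and 5 has its own pattern of membership in the targets. In a prime model, Theorem 3.3 therefore identifies each of them, in any dimension.

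### 3.3 PROOF OUTLINES

**One equation.** If a tilt is not prime, it satisfies a change-of-variables equation involving an unknown map and three unknown densities. Bounding these unknowns gives countably many sets of tilts. We show that each is nowhere dense.

**Continuous densities.** If one of the sets were somewhere dense, zooming in would solve the equation for every sufficiently small bounded pattern. We insert copies of a pattern along thin tubes, and find a copy on which the solution is almost maximally stretched. In the limit the solution has a constant derivative along the tubes, which a bump function rules out. The maximal-stretch idea is due to Burago and Kleiner (1998).

**Higher regularity.** For $k\ge1$, zooming in linearizes the Jacobian into a divergence, and three finite differences remove the unknown densities. Appendix B constructs a $C^k$ function that is not the divergence of a sufficiently regular field.

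**From factors to causal variables.** Theorem 3.2 applied to $\mathbf x$ identifies the noises. The noises that change within a pair reveal the target. Theorem 3.2 applied to $\tilde{\mathbf x}$, given the target, then identifies the targeted variables.

### 3.4 DISCUSSION

The equivalent models need not have a *least* element. Take $1\to2\to3$, an isolated node 4, and $\mathcal I=\{\{1,3,4\},\{2\}\}$. Node 4 can be merged with 1 or with 3. It cannot be merged with both, since that creates a cycle.

Merging also shows that the lower bound in Theorem 3.1 of Li et al. does not hold as stated. Take $1\to2$, an isolated node 3, and $\mathcal I=\{\{1\},\{2,3\}\}$. The non-descendant sets are $\{3\}$ and $\{1\}$, so their quotient has three nodes. Merging 2 and 3 gives an equivalent model with two nodes, which cannot map onto that quotient. Our proofs do not use their theorems.

The restriction to targeted nodes in part 3 of Theorem 3.3 is needed. An untargeted $z_j$ can be replaced by $\varepsilon_j$, with $f_j$ absorbed into the mechanisms of its children.

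## 4 DOWNSTREAM APPLICATIONS AND LIMITATIONS

Theorem 3.2 needs no pairs. It shows that nonlinear independent subspace analysis is generically identifiable from one distribution, without auxiliary variables, when at most one subspace is a line. Theorem 3.3 shows that the granularity of a causal model can be a property of the data rather than a modelling choice.

These are population statements, and genericity is topological. Prime densities are nowhere $C^{k,\alpha}$, so the usual parametric families are not prime. Non-prime densities are also dense, since any density can be smoothed on a small ball. We give no algorithm or convergence rate, and we make no claim about probability under a prior on densities. We also assume full support and invertible mechanisms. Whether Theorem 3.1 extends to bi-Lipschitz maps remains open.

## 5 CONCLUSION

With $C^k$ densities and $C^{k+1}$ maps, a generic vector-valued variable can be grouped with others but cannot be split or remixed. When all nodes are targeted and at most one is scalar, a generic latent causal model is therefore the finest model that fits its counterfactual pairs. Every other such model is an abstraction of it.

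# APPENDIX

## A DEFINITIONS

In Appendices A, B and C.1, we write $z=(s,y)\in\mathbb R^d\times\mathbb R^m=\mathbb R^D$ and $\pi z=s$. The vectors $e_1,e_2$ are the first two coordinate directions of $s$. The target of $F=(F_1,F_2)$ is $\mathbb R^{D_1}\times\mathbb R^{D_2}$, with $D_1,D_2\ge1$. The class $C^{k,1}$ consists of functions with Lipschitz $k$-th derivatives.

An invertible matrix $A$ with row blocks $A_1,A_2$ is *entangling* if $\pi$ vanishes identically on neither $\ker A_1$ nor $\ker A_2$. This is an open condition.

## B ASIDE ON THE DIVERGENCE EQUATION

The next lemma is of the type first proved by Ornstein (1962), and its proof uses nested oscillations in the spirit of Conti et al. (2005). We include a proof because we know no reference for this form.

**Lemma B.1.** Let $k\ge1$, $d\ge2$ and $m\ge0$. There is $b\in C_c^k(\mathbb R^d)$, smooth away from $0$, such that $\operatorname{div}u=b(s)$ has no $C^{k,1}$ solution near $0\in\mathbb R^D$.

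*Proof.* We first prove the following claim. For every $N$ there is a smooth $b_N$, supported in the unit ball, with $\|b_N\|_{C^k}\le C$, such that every $C^{k,1}$ solution of $\operatorname{div}u=b_N(s)$ on the unit ball of $\mathbb R^D$ satisfies
$$K:=\|D^{k+1}u\|_\infty\ge (N-1)/C.$$
Constants $C$ are independent of $N$.

**Construction.** Let $L=N(k+2)$. For $1\le n\le L$, let $j_n\in\{0,\dots,k+1\}$ be the residue of $n$ modulo $k+2$, and put
$$\xi_n=e_1+j_ne_2,\qquad c_n=(-1)^{j_n}\binom{k+1}{j_n},\qquad t_n=\lambda_n\,\xi_n\cdot s.$$
The tensors $c_n\xi_n^{\otimes k}$ sum to zero over each period, because a $(k+1)$-th difference annihilates polynomials of degree $k$. Their partial sums are therefore bounded.

Choose smooth 1-periodic functions $\omega,\tau,\gamma$ such that:

- $\omega\ge0$ has mean one;
- $0\le\tau\le1$, and $\tau=1$ on $\operatorname{supp}\omega$;
- $\gamma$ has mean zero, and $\gamma=1$ on $\operatorname{supp}\tau$.

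Let $\Gamma$ be periodic with $\Gamma^{(k)}=\gamma$. Let $\chi_0(z)\ge0$ be smooth, of integral one, and supported in $|z|<1/2$. Let $\tau_0(s)\in[0,1]$ be smooth, supported in $|s|<1$, and equal to one on $|s|\le1/2$. Define
$$\chi_n=\chi_{n-1}\,\omega(t_n),\qquad \tau_n=\tau_{n-1}\,\tau(t_n),\qquad b_N=\sum_{n=1}^Lc_n\lambda_n^{-k}\,\tau_{n-1}\,\Gamma(t_n).$$
We choose $\lambda_1,\dots,\lambda_L$ in turn, each large in terms of its predecessors. We write $o(1)$ for errors that this makes as small as we wish, uniformly in $u$.

**Bound on $b_N$.** The derivatives of order below $k$ are $o(1)$, and uniformly
$$D^kb_N=\sum_nc_n\xi_n^{\otimes k}\,\tau_{n-1}\,\gamma(t_n)+o(1).$$
At any point, the sequence $\tau_n$ is nonincreasing, and $\gamma(t_n)=1$ whenever $\tau_n>0$. Deleting the factors $\gamma(t_n)$ therefore changes at most one term. Summation by parts now gives $\|b_N\|_{C^k}\le C$.

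**Testing.** Averaging the oscillations gives $\int\chi_n=1+o(1)$ and
$$\int\chi_n\,\partial_1^kb_N=\sum_{l\le n}c_l+o(1).\tag{2}$$
Indeed, for $l\le n$ we have $\tau_{l-1}\gamma(t_l)=1$ on $\operatorname{supp}\chi_n$. For $l>n$, the factor $\gamma(t_l)$ averages to zero.

Next, let $W$ be Lipschitz and let $v\perp\xi_n$ be a fixed vector. Then
$$\int(\chi_n-\chi_{n-1})\,\partial_vW=-\int\big(W-W(0)\big)\,\partial_v\chi_{n-1}\,\big(\omega(t_n)-1\big)=o(1)\operatorname{Lip}(W).\tag{3}$$
The last step is a second integration by parts, along $e_1$, against a periodic primitive of $\omega-1$. It gains a factor $1/\lambda_n$.

Put $P=\prod_{j=1}^{k+1}(\partial_1-j^{-1}\partial_2)$ and $I_n=\int\chi_n\,Pu_1$, so that $|I_n|\le CK$.

If $j_n\ne0$, one factor of $P$ differentiates in a direction orthogonal to $\xi_n$. By (3), $I_n-I_{n-1}=o(1)K$.

If $j_n=0$, then $\xi_n=e_1$ and $c_n=1$. The difference $Pu_1-\partial_1^k\operatorname{div}u$ is a combination of terms $\partial_lW$, where $l\ge2$ and $W$ is a $k$-th derivative of a component of $u$. By (2) and (3), $I_n-I_{n-1}=1+o(1)(1+K)$.

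The second case occurs $N$ times. Summing over $n$ proves the claim.

**Assembly.** Put $r_n=4^{-n-1}$ and
$$b(s)=\sum_{n\ge1}\frac{r_n^k}{n}\,b_{n^2}\!\left(\frac{s-4^{-n}e_1}{r_n}\right).$$
The terms are supported in disjoint balls that accumulate only at $0$, and their $C^k$ norms tend to zero. So $b$ is $C^k$, and smooth away from $0$. By the claim, a solution near $0$ would satisfy $\|D^{k+1}u\|_\infty\ge(n^2-1)/(Cn)$ for all large $n$. This is impossible. ∎

## C PROOFS

### C.1 PROOF OF THEOREM 3.1

**Reduction for part 1.** Write $\rho_a=p_0e^a$. Suppose the tilt by $a$ is not prime, as witnessed by $\mathbf y$ and $F$. The density $q$ of $F(\mathbf s,\mathbf y)$ is positive and $C^k$. Independence and continuity give $q(u_1,u_2)\,q(0,0)=q(u_1,0)\,q(0,u_2)$. Hence there are positive $C^k$ functions $w,q_1,q_2$ with
$$\rho_a(s)\,w(y)=q_1(F_1(z))\,q_2(F_2(z))\,|\det DF(z)|.\tag{4}$$

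We claim that $DF$ is entangling somewhere. Otherwise the closed sets $\{\partial_{u_1}\pi F^{-1}=0\}$ and $\{\partial_{u_2}\pi F^{-1}=0\}$ cover $\mathbb R^D$. They are disjoint, because $\pi F^{-1}$ is a submersion. By connectedness one of them is all of $\mathbb R^D$, and then $s$ is a function of a single $F_j$.

By openness, and after translating $y$ and $F$, we may assume that $DF(z_0)$ is entangling at a point $z_0=(s_0,0)$ with $s_0$ rational, and that $F(z_0)=0$. There are countably many choices of $m$, $D_1$ and $s_0$. We fix one.

#### The case $k=0$

**Compact classes of solutions.** Let $A$ be entangling. Choose $u^1\in\mathbb R^{D_1}\times\{0\}$ and $u^2\in\{0\}\times\mathbb R^{D_2}$ with $\pi A^{-1}u^j\ne0$. Changing the sign of $u^2$ if necessary, we also have $\pi A^{-1}(u^1+u^2)\ne0$. Put
$$\mathcal F=\{F:\mathbb R^D\to\mathbb R^D:\ F(0)=0,\ \operatorname{Lip}(F-A)\le\eta\}.$$
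If $\eta\|A^{-1}\|\le1/2$, these maps are uniformly bi-Lipschitz bijections, and $|F^{-1}(u)-A^{-1}u|\le2\eta\|A^{-1}\|^2|u|$. We can therefore fix $\eta=\eta(A)>0$ and $\sigma>0$ such that
$$|\pi F^{-1}(tu)|\ge\sigma t\qquad\text{for all }F\in\mathcal F,\ t>0,\ u\in\{u^1,u^2,u^1+u^2\}.\tag{5}$$

Fix $M\in\mathbb N$, and let $Q=(-1,1)^D$ and $Q_s=(-1,1)^d$. Say that $F\in\mathcal F$ *solves* a function $\rho$ on $Q_s$ if (4), with $\rho$ in place of $\rho_a$, holds almost everywhere on $Q$ for some measurable $w,q_1,q_2$ with values in $[1/M,M]$. This notion has two properties.

*(Rescaling.)* If $F$ solves $\rho$ and $\bar z+\delta Q\subseteq Q$, then $\big(F(\bar z+\delta\,\cdot)-F(\bar z)\big)/\delta$ solves $\rho(\pi\bar z+\delta\,\cdot)$.

*(Closure.)* If $F_n$ solves $\rho_n$ and $\rho_n\to\rho$ in $L^1$, then a subsequence of $F_n$ converges locally uniformly to a solution of $\rho$.

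Rescaling is immediate. For closure, write (4) in the equivalent form
$$\int\psi\,\rho\,w\,dz=\int(\psi\circ F^{-1})\,q_1q_2\,du\qquad\text{for all }\psi\in C_c(Q).$$
Pass to a subsequence along which $F_n$ and $F_n^{-1}$ converge locally uniformly and the three unknown functions converge weak-$*$. The products $q_{1,n}q_{2,n}$ also converge weak-$*$, to the product of the limits, because their factors involve separate variables. Both sides therefore pass to the limit.

Countably many open balls of centre $A$ and radius $\eta(A)$ cover the entangling matrices. For such an $A$, an integer $M$ and a rational $r>0$, let $E$ be the set of $a$ for which $\rho_a(s_0+r\,\cdot)$ has a solution.

Every non-prime tilt belongs to one of these sets. Indeed, $F-A$ is $\eta(A)$-Lipschitz on a small cube around $z_0$, for a suitable $A$. Rescale that cube to $Q$, and extend $F-A$ by composing it with the nearest-point projection onto $\overline Q$. The functions $w,q_1,q_2$ are bounded above and below on the relevant compact sets.

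Suppose, for a contradiction, that $E$ is dense in the ball of radius $2c$ around some $a_0$.

**Every small pattern has a solution.** Put $\kappa=\rho_{a_0}(s_0)$. Let $b$ be continuous with $|b|\le c$. Choose $a_\delta\in E$ within distance $\delta$ of $a_0+b((\cdot-s_0)/\delta)$. By rescaling, $\rho_{a_\delta}(s_0+\delta\,\cdot)$ has a solution for small $\delta$. These functions converge uniformly on $Q_s$ to $\kappa e^b$, which has a solution by closure. Applying closure once more, $\kappa e^b$ has a solution for every $b$ in
$$\mathcal B=\{b:Q_s\to[-c,c]\text{ measurable}\}.$$

**Every small pattern has a solution with $\partial_1F$ constant.** Let $\ell(F)=\operatorname{ess\,sup}_Q|\partial_1F|$. This is the supremum of the difference quotients of $F$ along segments of $Q$ parallel to $e_1$, so it is lower semicontinuous. By closure, $\ell$ attains a minimum $\Lambda(b)$ among the solutions of $\kappa e^b$. Put $\Lambda=\sup_{b\in\mathcal B}\Lambda(b)<\infty$.

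Fix $b\in\mathcal B$ and $\epsilon>0$, and choose $b_0\in\mathcal B$ with $\Lambda(b_0)>\Lambda-\epsilon$. For large $N$, put $\delta=N^{-2}$. Consider the disjoint cells
$$\bar s+\delta Q_s\subseteq Q_s,\qquad \bar s\in2\delta\mathbb Z\times(N^{-1}\mathbb Z)^{d-1}.$$
They form thin tubes parallel to $e_1$. Define $b_N\in\mathcal B$ to be $b((s-\bar s)/\delta)$ on each cell and $b_0$ elsewhere. The cells have total volume $O(N^{1-d})$. Since $d\ge2$, it follows that $b_N\to b_0$ in $L^1$.

Choose solutions $F_N$ of $\kappa e^{b_N}$ with $\ell(F_N)\le\Lambda$. A subsequence converges to a solution $F$ of $\kappa e^{b_0}$, and necessarily $\ell(F)>\Lambda-\epsilon$. So some segment $[z,z+te_1]\subset Q$ satisfies
$$|F(z+te_1)-F(z)|>(\Lambda-\epsilon)\,t.$$

For large $N$, choose a row of consecutive cubes $\bar z+\delta Q\subseteq Q$, each lying over a cell, whose end faces are within $O(1/N)$ of the ends of this segment. Integrating along $e_1$ shows that the mean of $\partial_1F_N$ over the row tends to $(F(z+te_1)-F(z))/t$. Hence, on some cube, the mean of $\partial_1F_N$ has norm greater than $\Lambda-\epsilon$.

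Rescaling that cube gives a solution of $\kappa e^b$ with $\ell\le\Lambda$, for which the mean of $\partial_1F$ over $Q$ has norm greater than $\Lambda-\epsilon$. Now let $\epsilon\to0$. Means of derivatives are continuous under uniform convergence. By closure we obtain a solution $F$ with $|\partial_1F|\le\Lambda$ and with a mean $v$ satisfying $|v|\ge\Lambda$. The mean of $|\partial_1F-v|^2$ is then at most $\Lambda^2-|v|^2\le0$. Thus $\partial_1F=v$ on $Q$.

**A pattern with no such solution.** Choose $t>0$ and balls $U_j\subset\mathbb R^{D_j}$ about $0$ such that $U_1\times U_2$ contains $tu^1$ and $tu^2$, and $F^{-1}(U_1\times U_2)\subseteq\frac14Q$ for all $F\in\mathcal F$. Take a continuous $b\in\mathcal B$ with $b(0)>0$ that vanishes for $|s|\ge\min(\sigma t,\frac14)$. Let $F$ be a solution with $\partial_1F=v$.

For $z\in\frac14Q$ we have $F(z+\frac12e_1)=F(z)+\frac12v$. So $DF$ agrees at these two points, almost everywhere. Also $b(s+\frac12e_1)=0$. Subtracting the logarithms of (4) at the two points cancels $w$ and the Jacobian, and leaves
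$$b(s)=\alpha_1(F_1(z))+\alpha_2(F_2(z))\qquad\text{for almost every }z\in\tfrac14Q,$$
with measurable $\alpha_1,\alpha_2$. The continuous function $H=b\circ\pi\circ F^{-1}$ is therefore a sum of functions of $u_1$ and $u_2$, almost everywhere on $U_1\times U_2$. By Fubini's theorem and continuity,
$$H(0)+H(tu^1+tu^2)=H(tu^1)+H(tu^2).$$
By (5), the last three terms vanish, whereas $H(0)=b(0)>0$. This contradiction shows that $E$ is nowhere dense.

#### The case $k\ge1$

For $M\in\mathbb N$, let $E$ be the set of $a$ for which (4) has a solution with $F(z_0)=0$ and the following bounds:

- on the unit ball about $z_0$, both $\|F\|_{C^{k+1}}$ and $\|(DF)^{-1}\|_\infty$ are at most $M$;
- on the unit balls about $0$, the $C^k$ norms of $\log w$, $\log q_1$ and $\log q_2$ are at most $M$;
- there are $v_j\in\ker DF_j(z_0)$, $j=1,2$, with $|v_j|\le M$ and $|\pi v_j|=1$.

These countably many sets cover the non-prime tilts. Suppose one is dense in a ball around $a_0$. Take $b$ from Lemma B.1, multiplied by a constant so that its norm is less than the radius of that ball. For $0<\delta\le1$, choose $a_\delta\in E$ within distance $\delta^{k+1}$ of
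$$a_0+\delta^kb\big((\cdot-s_0)/\delta\big).$$
Denote the corresponding solution by $F_\delta,w_\delta,q_{j,\delta}$. We let $\delta\to0$, passing to subsequences as needed. Then $DF_\delta(z_0)\to A$, which is invertible, and the kernel vectors converge to $v_j\in\ker A_j$ with $|\pi v_j|=1$.

**Zooming in.** Write $H_\delta\leadsto H$ if, for some polynomials $P_\delta$ of degree at most $k$,
$$\delta^{-k}H_\delta(z_0+\delta z)-P_\delta(z)\to H(z)\qquad\text{locally uniformly in }z.$$
The limit is unique up to such a polynomial. Taylor's theorem and the Arzelà–Ascoli theorem give three facts. A family bounded in $C^k$ near $z_0$ has a limit along a subsequence. A family bounded in $C^{k+1}$ has limit $0$. A fixed $C^k$ function has limit $0$.

In particular, $\log\rho_{a_\delta}\leadsto b(s)$ and $\log w_\delta\leadsto\beta(y)$ for some continuous $\beta$.

Next write $\log q_{j,\delta}=T+R$, where $T$ is the Taylor polynomial of degree $k-1$ at $0$. The functions $T\circ F_{j,\delta}$ are bounded in $C^{k+1}$. The functions $\delta^{-k}R(\delta\,\cdot)$ converge locally uniformly to some $\alpha_j$, and $\delta^{-1}F_\delta(z_0+\delta z)\to Az$. Hence
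$$\log q_{j,\delta}\circ F_{j,\delta}\leadsto\alpha_j(A_jz).$$

Finally, let $T_\delta$ be the Taylor polynomial of $F_\delta$ of degree $k$ at $z_0$. The functions $U_\delta(z)=\delta^{-k-1}(F_\delta-T_\delta)(z_0+\delta z)$ converge in $C^k_{\rm loc}$ to some $U\in C^{k,1}$. At the point $z_0+\delta z$,
$$\log|\det DF_\delta|=\log|\det DT_\delta|+\delta^k\operatorname{tr}\big(A^{-1}DU(z)\big)+o(\delta^k).$$
The first term on the right is bounded in $C^{k+1}$ near $z_0$. So $\log|\det DF_\delta|\leadsto\operatorname{div}u$, where $u=A^{-1}U$.

The logarithm of (4) therefore yields
$$b(s)+\beta(y)=\alpha_1(A_1z)+\alpha_2(A_2z)+\operatorname{div}u+\text{a polynomial}.$$

**Removing the unknown densities.** Put $\Delta_vH=H-H(\cdot+v)$, and apply $\Delta=\Delta_{e_1}\Delta_{2v_1}\Delta_{4v_2}$. This annihilates the terms containing $\beta$, $\alpha_1$ and $\alpha_2$. The three shifts have $s$-components of lengths $1$, $2$ and $4$, so no nonempty subsum has zero $s$-component. Since $b$ is smooth away from $0$, the function $\Delta b-b$ is smooth near $0$. Thus, near $0$,
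$$b(s)=\operatorname{div}(\Delta u)+\text{a smooth function}.$$
A smooth function is locally the divergence of a smooth field. This contradicts Lemma B.1 and proves part 1.

#### Part 2

If $d=1$, distribution functions give a diffeomorphism that makes $\mathbf s$ standard Gaussian. Take $\mathbf y$ standard Gaussian, and rotate the pair by $45^\circ$. The outputs are independent, and $s$ is a function of neither.

Now suppose $p$ is $C^{k,\alpha}$ on a closed ball $B$. We use the theorem of Dacorogna and Moser (1990): a positive $C^{k,\alpha}$ function on $B$ with mean one is the Jacobian determinant of a $C^{k+1,\alpha}$ diffeomorphism of $B$. Apply it to a multiple of $p$, and transform a standard Gaussian $\mathbf y$ by its distribution function. In these coordinates, $(\mathbf s,\mathbf y)$ has constant density on $B\times(0,1)$.

Around an interior point, rotate the plane of $s_1$ and $y$ by an angle that depends smoothly on the distance to that point. Take the angle to be $45^\circ$ near the point and zero outside a small ball. This map preserves volume. Pull it back and extend it by the identity. The result is a $C^{k+1,\alpha}$ diffeomorphism $F$ that preserves the law of $(\mathbf s,\mathbf y)$, so its blocks $F_1\in\mathbb R^d$ and $F_2\in\mathbb R$ are independent. The region where $F$ is the identity shows that $s$ is not a function of $F_2$. The rotated region shows that $s$ is not a function of $F_1$. ∎

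### C.2 PROOF OF THEOREM 3.2

The case $r=1$ is trivial, so assume $r\geq2$.

**Assigning the primes.** Let $\mathbf s_i$ be prime, and let $\mathbf y$ consist of the other sources. For each $j$, apply primeness to $u_j$ and the remaining blocks. Either $s_i$ is a function of $u_j$, or it does not depend on $u_j$. As $s_i$ is not constant, it is a function of exactly one block, which we call $u_{\phi(i)}$.

Let $B_j$ be the set of primes assigned to $j$. Then $s_{B_j}=h_j(u_j)$, where $h_j$ is a surjective submersion. In particular, $\dim u_j\ge\dim s_{B_j}$.

**No scalar source.** Counting dimensions gives equality for every $j$. So $F^{-1}$ is the product of the maps $h_j$, and each is a diffeomorphism.

**One scalar source $t$.** Exactly one block $j_0$ has one extra dimension. The map sending $u$ to the prime sources has connected fibres, parametrized by $t$. Each fibre is a product of fibres of the $h_j$, so these are connected too. For $j\ne j_0$ they are also discrete. Hence $h_j$ is a diffeomorphism for $j\ne j_0$.

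Write $B=B_{j_0}$, and let $s^\circ$ collect the primes outside $B$. Then $(u_{j_0},s^\circ)$ is a global coordinate system, so
$$u_{j_0}=H_{s^\circ}(t,s_B),$$
where each $H_{s^\circ}$ is a diffeomorphism. Since $\mathbf u_{j_0}$ is independent of $\mathbf s^\circ$, all the $H_{s^\circ}$ push the law of $(\mathbf t,\mathbf s_B)$ to the same law. This holds for every $s^\circ$ by continuity.

The map $H_0^{-1}\circ H_{s^\circ}$ preserves the law of $(\mathbf t,\mathbf s_B)$. It also fixes $s_B$, because $s_B=h_{j_0}(u_{j_0})$. For each $s_B$ it therefore acts on $t$ by a diffeomorphism that preserves the law of $\mathbf t$. This diffeomorphism is increasing, by continuity from $s^\circ=0$. It preserves a strictly increasing distribution function, so it is the identity. Thus $H_{s^\circ}=H_0$ and $u_{j_0}\cong(t,s_B)$. We assign the scalar source to $j_0$.

**Two scalar sources.** Make both standard Gaussian and rotate them by $45^\circ$, leaving the other sources unchanged. ∎

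### C.3 PROOF OF THEOREM 3.3

For $S\subseteq V$, the map $\Phi_S=(z_S,\varepsilon_{V\setminus S})$ is a diffeomorphism of the observation space. This follows by solving the equations in topological order. Given $\boldsymbol\iota=S$, the blocks of $\Phi_S(\tilde{\mathbf x})$ are independent, with densities $p_i^S$ for $i\in S$ and $p_i$ for $i\notin S$. The same holds for $\theta'$.

**Identifying the noises.** Under the common law of $\mathbf x$, both $\varepsilon$ and $\varepsilon'$ have independent blocks. Theorem 3.2 gives $\phi$ and part 1.

**Identifying the targets.** Consider the following function of the observed pair:
$$\mathbf C=\{i\in V:\varepsilon_i(\tilde{\mathbf x})\ne\varepsilon_i(\mathbf x)\}.$$
Under $\theta^\star$, given $\boldsymbol\iota=S$ and $\mathbf x$, the noises outside $S$ are unchanged. The vector $\varepsilon_S(\tilde{\mathbf x})$ is a diffeomorphic image of $\tilde{\mathbf z}_S$, so it has a density. Hence $\mathbf C=\boldsymbol\iota$ almost surely.

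Under $\theta'$, the same argument and part 1 give $\mathbf C=\phi^{-1}(\boldsymbol\iota')$ almost surely. This proves part 2. It also shows that, for $S=\phi^{-1}(S')$, the law of $\tilde{\mathbf x}$ given $\boldsymbol\iota=S$ equals its law given $\boldsymbol\iota'=S'$.

**Identifying the targeted variables.** Fix such targets $S$ and $S'$. Under this common conditional law, apply Theorem 3.2 to $\Phi_S$ and $\Phi'_{S'}$. It gives a surjection $\psi:V\to V'$ such that block $j$ of $\Phi'_{S'}$ is $\cong$ to the blocks of $\Phi_S$ indexed by $\psi^{-1}(j)$. We show that $\psi=\phi$.

For $i\notin S$, the noise $\varepsilon_i$ is a function of the block $\varepsilon'_{\phi(i)}$, so $\psi(i)=\phi(i)$. Counting dimensions then gives $\psi^{-1}(j)=B_j$ for $j\notin S'$. Hence $\psi(S)\subseteq S'$.

For $i\in S$, the variable $z_i$ is therefore a function of $z'_{\psi(i)}$. Varying $\varepsilon_i$ alone changes $z_i$, and among the noises of $\theta'$ it changes only $\varepsilon'_{\phi(i)}$. So $\phi(i)$ is either $\psi(i)$ or an ancestor of $\psi(i)$ in $\mathcal G'$.

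Number $V'$ in topological order. Then $\phi(i)\le\psi(i)$ for every $i$, while
$$\sum_id_i\,\phi(i)=\sum_jj\,d'_j=\sum_id_i\,\psi(i).$$
Thus $\psi=\phi$, which proves part 3.

**Identifying the graph.** Suppose every node is targeted. Then $z'_j\cong z_{B_j}$ and $\varepsilon'_j\cong\varepsilon_{B_j}$ for all $j$. By (1), for $l\neq j$ there is an edge $l\to j$ in $\mathcal G'$ exactly when $\varepsilon_{B_j}$ depends on $z_{B_l}$. By (1) again, this happens exactly when $\mathcal G^\star$ has an edge from $B_l$ to $B_j$.

So $\mathcal G'=\mathcal G^\star/\{B_j\}$. This graph is acyclic, the partition is admissible, and $\theta'$ is a merging of $\theta^\star$. Lemma 2.2 gives the converse. Finally, a merging has as many nodes as $\theta^\star$ only if $\phi$ is a bijection, in which case the two models are isomorphic. ∎
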